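\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}

\title{Sharp accuracy barriers for the minimal solution of discrete-time algebraic Riccati equations with perturbed coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated fixed-point iteration AFPI($r$) of Chiang and Fan converges superlinearly to the minimal positive semidefinite solution of every stabilizable discrete-time algebraic Riccati equation, detectable or not. We determine how accurately this solution can be obtained, in exact arithmetic, from coefficients with errors of size $\delta$. We consider equations of arbitrary order with bounded coefficients, whose $N$th fixed-point error is at most $K\tau^{2N}$ and whose $N$th closed-loop power has norm at most $Ka^N$. Here $0<\tau<1<a$, and $K$ is fixed and sufficiently large. Let $\alpha_r=\log(1/\tau)/\log(a^r/\tau)$. The worst-case H\"older exponent of the optimally stopped AFPI($r$) is $\alpha_r$. It can be raised to $\alpha_1$, and no method does better. If the maximal solution is also uniformly well conditioned, the exponent $1$ becomes attainable, but not by any method that is order preserving in the state weight, as the fixed-point iterates are. The best exponent for such methods is exactly $\max\{1/2,\alpha_1\}$.
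\end{abstract}

\noindent\textbf{Key words.} discrete-time algebraic Riccati equation, minimal solution, accelerated fixed-point iteration, order-preserving method, lower bound, parallel sum

\medskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F45, 65F22, 93B35

\section{Introduction}
This paper studies the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
X=\Ric(X):=A^HX(I+GX)^{-1}A+H,
\end{equation}
with $A,G,H\in\mathbb{C}^{n\times n}$ and $G,H\geq0$. Inequalities between Hermitian matrices refer to the semidefinite order, $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius. The closed-loop matrix of $X$ is $T_X:=(I+GX)^{-1}A$.

Suppose that $(A,G^{1/2})$ is stabilizable. Then \eqref{dare} has a minimal positive semidefinite solution $X_m$ and a maximal solution $X_M$, whose closed-loop matrices we denote by $T_m$ and $T_M$. In linear-quadratic control, $X_m$ gives the optimal cost when nothing is required of the state at infinity, and $X_M$ gives the optimal cost when the state must tend to zero. The two differ when $A$ has an eigenvalue outside the unit circle that $H$ does not observe.

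The fixed-point iteration (FPI) $X_N:=\Ric^N(0)$ converges linearly to $X_m$ even in that case \cite{Chiang}. Building on the doubling algorithm \cite{Anderson} and on \cite{LinChiang}, Chiang and Fan \cite{ChiangFan} developed an accelerated version, AFPI($r$), which produces $X_{r^k}$ in $k$ steps and approximates $X_M$ in the same run. In two undetectable examples they obtain both solutions to about machine precision, although intermediate matrices become very large. In both examples the unobserved modes are separated from the others by exact zeros. We ask how much of this accuracy survives an error of size $\delta$ in the coefficients, and how much any other method could add.

The quantitative perturbation theory that we know of concerns the stabilizing solution; see \cite{Sun} and, for recent bounds, \cite{NBS}. Doubling algorithms that control the growth of their iterates \cite{MehrmannPoloni,LLXLL} likewise aim at the stable deflating subspace. It is classical that other solutions, and the optimal cost with a free endpoint, can depend discontinuously on the data \cite{RanRodman,Trentelman}. For instance, the minimal solution of $x=9x/(1+x)+h$ is $0$ for $h=0$ and exceeds $8$ for every $h>0$. A uniform error bound for $X_m$ therefore needs prior information. We are not aware of earlier sharp bounds of this kind.

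As prior information we take the convergence theorem of \cite{Chiang,ChiangFan} with an explicit constant. The class $\cP$ consists of the stabilizable problems, of any order, with coefficients bounded by $K$, with $\|X_m-X_N\|\leq K\tau^{2N}$, and with $\|T_m^N\|\leq Ka^N$. In the subclass $\cP_0$ the maximal solution is, in addition, uniformly well conditioned. Put
\begin{equation}\label{alpha}
\alpha_r:=\frac{\log(1/\tau)}{\log(1/\tau)+r\log a},\qquad 0<\tau<1<a,\quad r\geq1 .
\end{equation}
For sufficiently large $K$, we prove that the largest $\alpha$ for which the worst-case error is $O(\delta^\alpha)$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
\hline
 & on $\cP$ & on $\cP_0$\\
\hline\hline
AFPI($r$), stopped at the best step & $\alpha_r$ & $\alpha_r$\\
FPI, stopped at the best step & $\alpha_1$ & $\alpha_1$\\
best order-preserving method & $\alpha_1$ & $\max\{1/2,\alpha_1\}$\\
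best method & $\alpha_1$ & $1$\\
\hline
\end{tabular}
\end{center}

Our main result is the entry $\max\{1/2,\alpha_1\}$. A method is called order preserving if increasing $H$ never decreases its output. The exact solution has this property, and the iterates inherit it from the monotonicity of $\Ric$, on which the theory in \cite{ChiangFan} rests. On $\cP_0$ the minimal solution can be recovered to within $O(\delta)$, yet every order-preserving method loses a fixed fraction of the digits, whatever its cost. The FPI is optimal among these methods exactly when $a\tau\leq1$. When $a\tau\geq1$ the unavoidable loss is one half of the digits, and it already occurs for $n=3$. The cause is that the comparison theorem for minimal solutions is only H\"older stable. The result resembles Godunov's barrier for monotone difference schemes \cite{Godunov}, although the proofs are unrelated.

Several of our tools are standard. Early stopping is a familiar way to regularize an ill-posed problem \cite{EHN}, and lower bounds from pairs of problems come from optimal recovery \cite{MicchelliRivlin}. The description of solutions by optimal costs and invariant subspaces goes back to Willems \cite{Willems}; see \cite{Wimmer} for the DARE. Parallel sums and their limits are due to Anderson, Duffin and Trapp \cite{AndersonDuffin,AndersonTrapp}.

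Section~\ref{sec2} fixes the model and collects auxiliary results. Section~\ref{sec3} treats the fixed-point iterations and the class $\cP$. Section~\ref{sec4} proves the barrier for order-preserving methods and constructs methods that attain the bounds on $\cP_0$. Section~\ref{sec5} gives two examples, and Section~\ref{sec6} discusses the scope of the results.

\section{Preliminaries}\label{sec2}
A \emph{problem} is a triple $P=(A,G,H)$ of square matrices of the same order with $G,H\geq0$. It is \emph{stabilizable} if $(A,G^{1/2})$ is. We quote the following facts.

\begin{theorem}\label{known}
Let $P$ be a problem.
\begin{enumerate}
\item[(i)] \cite[Theorems 3.1--3.3]{ChiangFan} If $P$ is stabilizable, then $X_N$ increases to $X_m$. Moreover, $\limsup_N\|X_m-X_N\|^{1/(2N)}\leq\rho_{\mathbb D}(T_m)$, the largest modulus of an eigenvalue of $T_m$ in the open unit disk.
\item[(ii)] \cite[Theorem 3.3]{ChiangFan}, \cite{RanVreugdenhil} If $P$ is stabilizable, then $X_M$ is the only Hermitian solution $X$ with $\rho(T_X)\leq1$. For fixed $A$ and $G$, it is a nondecreasing function of $H$.
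\item[(iii)] \cite{LinChiang}, \cite[Section 4.1]{ChiangFan} For $N\geq1$ there are matrices $A_N$ and $G_N\geq0$ such that
\[
\Ric^N(W)=X_N+A_N^HW(I+G_NW)^{-1}A_N\qquad\text{for all }W\geq0,
\]
where $G_1=G$ and $G_{N+1}=G+AG_N(I+HG_N)^{-1}A^H$. The triple $(A_N,G_N,X_N)$ for $N=i+j$ is obtained from those for $i$ and $j$ by one semigroup operation.
\end{enumerate}
\end{theorem}

\subsection{Classes of problems and methods}
The numbers $0<\tau<1<a$ and $K\geq1$ are fixed throughout.

\begin{definition}\label{classes}
The class $\cP$ consists of the stabilizable problems, of all orders, such that
\begin{enumerate}
\item[(C1)] $\|A\|,\|G\|,\|H\|\leq K$;
\item[(C2)] $\|X_m-X_N\|\leq K\tau^{2N}$ and $\|T_m^N\|\leq Ka^N$ for all $N\geq0$.
\end{enumerate}
The subclass $\cP_0$ consists of those that also satisfy
\begin{enumerate}
\item[(C3)] $\|X_M\|\leq K$ and $\big\|\sum_{k\geq0}(T_M^k)^HT_M^k\big\|\leq K$.
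\end{enumerate}
\end{definition}

The last quantity is the norm of the inverse of the Stein operator $\mathcal S(E):=E-T_M^HET_M$ on Hermitian matrices, which governs the conditioning of $X_M$. By Theorem~\ref{known}(i), a stabilizable problem with $\rho_{\mathbb D}(T_m)<\tau$ and $\rho(T_m)<a$ lies in $\cP$ for some $K$. It lies in $\cP_0$ for some $K$ if also $\rho(T_M)<1$.

\begin{definition}
A \emph{$\delta$-perturbation} of $P$ is a problem $\wt P$ of the same order whose three coefficients differ from those of $P$ by at most $\delta$ in norm. A \emph{method} is any map $\Phi$ that assigns to each problem a Hermitian matrix of the same order. It may depend on $\delta,\tau,a$ and $K$. It is \emph{order preserving} if
\[
H\leq H'\quad\Longrightarrow\quad\Phi(A,G,H)\leq\Phi(A,G,H').
\]
Its error on a class $\mathcal C$ is
\[
E(\Phi,\mathcal C,\delta):=\sup\big\{\|\Phi(\wt P)-X_m(P)\|\ :\ P\in\mathcal C,\ \wt P\text{ is a $\delta$-perturbation of }P\big\}.
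\]
\end{definition}

The perturbed problem need not belong to $\mathcal C$. Objects formed from $\wt P$ carry a tilde. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\tau,a,K$ and may change from line to line, and ``small $\delta$'' means $0<\delta\leq c$. In particular, these constants do not depend on $n$.

\subsection{Identities for the Riccati operator}
A \emph{trajectory from $x$} is a sequence with $x_0=x$ and $x_{k+1}=Ax_k+G^{1/2}u_k$. The next two lemmas are standard.

\begin{lemma}\label{ident}
Let $X,Y\geq0$.
\begin{enumerate}
\item[(i)] We have $\|(I+GX)^{-1}\|\leq1+\|G\|\|X\|$ and
\begin{equation}\label{diff}
\Ric(Y)-\Ric(X)=T_X^H(Y-X)T_Y,\qquad T_Y-T_X=(I+GY)^{-1}G(X-Y)T_X .
\end{equation}
The identities hold for all Hermitian $X,Y$ for which the inverses exist.
\item[(ii)] With the minimum taken over all trajectories from $x$,
\begin{equation}\label{cost}
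x^H\Ric^N(X)x=\min\Big\{\sum_{k=0}^{N-1}\big(x_k^HHx_k+\|u_k\|^2\big)+x_N^HXx_N\Big\}.
\end{equation}
For $N=1$ the minimum is attained at $u_0=-G^{1/2}XT_Xx$, which gives $x_1=T_Xx$.
\item[(iii)] $\Ric(Y)\leq\Ric(X)+T_X^H(Y-X)T_X$.
\item[(iv)] If $X=\Ric(X)$, the closed-loop trajectory $x_k=T_X^kx$, $u_k=-G^{1/2}Xx_{k+1}$ satisfies $\sum_{k\geq0}(x_k^HHx_k+\|u_k\|^2)\leq x^HXx$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound in (i) follows from $(I+GX)^{-1}=I-GX(I+GX)^{-1}$ and $0\leq X(I+GX)^{-1}\leq X$. The first identity follows from
\[
Y(I+GY)^{-1}-(I+XG)^{-1}X=(I+XG)^{-1}(Y-X)(I+GY)^{-1},
\]
and the second from $(I+GY)T_Y=(I+GX)T_X$. Part (ii) is obtained by completing the square for $N=1$ and then by induction. For (iii), insert the minimizer for $X$ into the minimum for $Y$. For (iv), apply the case $N=1$ of (ii) to each $x_k$ and add.
\end{proof}

By \eqref{cost}, the matrix $\Ric^N(W)$ is an order-preserving method for every fixed $N$, provided that the initial matrix $W\geq0$ is independent of $H$ or nondecreasing in $H$.

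\begin{lemma}\label{rate}
If $H>0$ and $X\geq0$ solves \eqref{dare}, then for all $N\geq0$,
\[
\|X-X_N\|\leq\big(\|X\|+\|X\|^2\,\|G+AH^{-1}A^H\|\big)\,\|T_X^N\|^2 .
\]
\end{lemma}
\begin{proof}
Let $N\geq1$ and $\widehat T:=(I+G_NX)^{-1}A_N$. Theorem~\ref{known}(iii) with $W=X$ gives $X-X_N=\widehat T^H(X+XG_NX)\widehat T$. Differentiating the same formula at $W=X>0$ with the help of \eqref{diff} gives $\widehat T^HE\widehat T=(T_X^N)^HET_X^N$ for every Hermitian $E$. Finally, the recursion for $G_N$ shows that $0\leq G_N\leq G+AH^{-1}A^H$.
\end{proof}

\section{Accuracy of the fixed-point iterations}\label{sec3}
\subsection{The FPI and its acceleration}
With perturbed data, the error of the $N$th iterate is the sum of a decaying term and a growing term. Both are present when the rates in (C2) are attained.

\begin{theorem}\label{fpi}
Let $P\in\cP$.
\begin{enumerate}
\item[(i)] If $\wt P$ is a $\delta$-perturbation of $P$ and $\delta a^{2N}\leq c$, then $\|\wt X_N-X_N\|\leq C\delta a^{2N}$. Hence
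\[
\|\wt X_N-X_m\|\leq C(\tau^{2N}+\delta a^{2N}).
\]
\item[(ii)] Assume that $\inf_N\tau^{-2N}\|X_m-X_N\|>0$, and that $A$ has a semisimple eigenvalue $\mu$ with $|\mu|=a$ and an eigenvector in $\Ker H$. Let $\wt P=(A,G,H+\delta I)$. Then there is $c_P>0$, depending also on $P$, such that
\[
\|\wt X_N-X_m\|\geq c_P\min\{1,\ \tau^{2N}+\delta a^{2N}\}\qquad\text{for all }N\geq1,\ \delta>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The norm $|x|:=\sup_{k\geq0}a^{-k}\|T_m^kx\|$ satisfies $\|x\|\leq|x|\leq K\|x\|$ and $|T_mx|\leq a|x|$. Put
\[
\varepsilon_k:=\max_{|x|,|y|\leq1}\big|x^H(\wt X_k-X_k)y\big|,
\]
so that $\varepsilon_0=0$ and $\varepsilon_k\leq\|\wt X_k-X_k\|\leq K^2\varepsilon_k$. Suppose that $\varepsilon_k\leq1$. Then $X_k$ and $\wt X_k$ are positive semidefinite with norms at most $C$. Lemma~\ref{ident}(i) and (C2) give
\[
\|\wt\Ric(\wt X_k)-\Ric(\wt X_k)\|\leq C\delta,\quad
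\|T_{X_k}-T_m\|\leq C\tau^{2k},\quad
\|T_{\wt X_k}-T_m\|\leq C(\tau^{2k}+\varepsilon_k),
\]
where all closed-loop matrices are formed with the exact $A$ and $G$. By the first identity in \eqref{diff},
\[
\varepsilon_{k+1}\leq a^2\exp\big(C(\tau^{2k}+\varepsilon_k)\big)\,\varepsilon_k+C\delta .
\]
If $\varepsilon_0+\dots+\varepsilon_{k-1}\leq1$, the product of the first $k$ exponential factors is bounded, and therefore $\varepsilon_k\leq C_1\delta a^{2k}$ with a fixed constant $C_1$. It follows that $\varepsilon_0+\dots+\varepsilon_k\leq C_1\delta a^{2k}/(1-a^{-2})$. This is at most $1$ when $\delta a^{2k}\leq(1-a^{-2})/C_1$, so the claim follows by induction.

(ii) Choose a unit vector $v\in\Ker H$ with $Av=\mu v$. The zero control in \eqref{cost} shows that $X_Nv=0$ for all $N$, so $X_mv=0$. Since $\mu$ is semisimple, there is $y$ with $y^HA=\mu y^H$ and $y^Hv=1$. Every trajectory from $v$ satisfies
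\[
1=\mu^{1-N}y^Hx_{N-1}-\sum_{k=0}^{N-2}\mu^{-k-1}y^HG^{1/2}u_k .
\]
By the Cauchy--Schwarz inequality, $a^{-2N}\|x_{N-1}\|^2+\sum_{k\leq N-2}\|u_k\|^2\geq c_1$ with $c_1>0$ independent of $N$. The perturbed cost is at least $\delta\|x_{N-1}\|^2+\sum_{k\leq N-2}\|u_k\|^2$. Hence
\[
\|\wt X_N-X_m\|\geq v^H\wt X_Nv\geq c_1\min\{1,\delta a^{2N}\}.
\]
This settles the case $\delta a^{2N}>c$. In the other case, (i) also gives $\|\wt X_N-X_m\|\geq c_2\tau^{2N}-C\delta a^{2N}$, where $c_2$ is the infimum in the hypothesis. A suitable convex combination of the two lower bounds proves the claim.
\end{proof}

The problem
\begin{equation}\label{diagonal}
A=\diag(a,\tau),\qquad G=\diag(1,0),\qquad H=\diag(0,1)
\end{equation}
has $\|X_m-X_N\|=\tau^{2N}/(1-\tau^2)$, $T_m=A$ and $T_M=\diag(1/a,\tau)$. It belongs to $\cP_0$ for large $K$ and satisfies the hypotheses of Theorem~\ref{fpi}(ii).

\begin{corollary}\label{afpi}
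Let $r\geq2$ be an integer, and let $\delta$ be sufficiently small in terms of $\tau,a,K$ and, for the statements on AFPI($r$), of $r$.
\begin{enumerate}
\item[(i)] With $N=\lfloor\log(1/\delta)/(2\log(a/\tau))\rfloor$, the order-preserving method $\wt P\mapsto\wt X_N$ has error at most $C\delta^{\alpha_1}$ on $\cP$. It requires at most $2\log_2N$ semigroup operations.
\item[(ii)] For a suitable $k$, the AFPI($r$) iterate $\wt X_{r^k}$ has error at most $C\delta^{\alpha_r}$ on $\cP$.
\item[(iii)] In the situation of Theorem~\ref{fpi}(ii), $\inf_{N\geq1}\|\wt X_N-X_m\|\geq c_P\delta^{\alpha_1}$. Moreover, $\inf_{k\geq0}\|\wt X_{r^k}-X_m\|\geq c_P\delta^{\alpha_r}$ for a sequence of values of $\delta$ tending to zero.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The functions $\tau^{2t}$ and $\delta a^{2t}$ cross at $t=\log(1/\delta)/(2\log(a/\tau))$, where both equal $\delta^{\alpha_1}$. Now apply Theorem~\ref{fpi}(i). The operation count follows from Theorem~\ref{known}(iii) and the binary expansion of $N$.

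(ii) Take the largest $k$ with $\delta a^{2r^k}\leq\delta^{\alpha_r}$. Then $a^{2r^{k+1}}>\delta^{\alpha_r-1}$, which by \eqref{alpha} is equivalent to $\tau^{2r^k}<\delta^{\alpha_r}$.

(iii) The first bound holds because $\max\{\tau^{2N},\delta a^{2N}\}\geq\delta^{\alpha_1}$ for every $N$. For the second, let $\delta=\tau^{2r^j}a^{-2r^{j+1}}$, so that $\delta^{\alpha_r}=\tau^{2r^j}$. Then $\tau^{2r^k}\geq\delta^{\alpha_r}$ for $k\leq j$, and $\delta a^{2r^k}\geq\delta^{\alpha_r}$ for $k>j$.
\end{proof}

Part (iii) covers every stopping rule, including one that knows $X_m$. The acceleration loses accuracy because it can jump over the best value of $N$.

\subsection{A lower bound for all methods}
On the whole class $\cP$, the method of Corollary~\ref{afpi}(i) is optimal up to a constant factor.

\begin{theorem}\label{all}
If $K\geq a$ and $\delta$ is small, every method satisfies $E(\Phi,\cP,\delta)\geq c\,\delta^{\alpha_1}$.
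\end{theorem}
\begin{proof}
Let $n$ be the largest integer with $\delta a^{2n}\leq\tau^{2n}$, so that $\delta a^{2n}\geq a^{-2}\delta^{\alpha_1}$. On the standard basis of $\mathbb C^n$ define $Ae_1=0$ and $Ae_{j+1}=ae_j$, and consider
\[
P=(A,I,0),\qquad P'=(A,I,\delta e_1e_1^H).
\]
Both are stabilizable, and $\|T_X\|\leq a$ for every $X\geq0$. Clearly $X_m(P)=0$ and $P\in\cP$. The iterates for $P'$ are $X_k=\diag(\xi_1,\dots,\xi_k,0,\dots,0)$ for $k\leq n$ and are constant afterwards, where
\[
\xi_1=\delta,\qquad \xi_{j+1}=a^2\xi_j/(1+\xi_j).
\]
Since $\xi_j\leq\delta a^{2n}\leq\tau^{2n}$, we have $P'\in\cP$. The relation $\xi_{j+1}^{-1}=a^{-2}(\xi_j^{-1}+1)$ gives
\[
\xi_n^{-1}\leq(\delta a^{2n-2})^{-1}+(a^2-1)^{-1},
\]
so $\xi_n\geq c\,\delta^{\alpha_1}$. The input $P$ is a $\delta$-perturbation of both problems, and $\Phi(P)$ is at distance at least $\xi_n/2$ from one of their minimal solutions.
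\end{proof}

\section{Problems with a well-conditioned maximal solution}\label{sec4}
The problems in the last proof violate (C3) as $\delta\to0$. We now show that (C3) removes the obstruction for general methods, while a different obstruction remains for order-preserving ones.

\subsection{A barrier for order-preserving methods}
By \eqref{cost}, $H_1\leq H_2$ implies the same inequality for the minimal solutions. We construct problems with $H_1\leq H_2+\delta I$ for which that inequality fails by much more than $\delta$. Their common matrix $A$ has a plane of eigenvectors for the eigenvalue $a$. The two weights leave different lines of this plane unobserved, and the angle between the lines is of order $\sqrt\delta$.

\begin{lemma}\label{gadget}
Let $\kappa>1$, and let $T,\Gamma\in\mathbb C^{l\times l}$ and a unit vector $e$ satisfy
\begin{equation}\label{seed}
Te=a\Gamma e,\qquad TT^H+\kappa^{-1}I\leq\Gamma\leq(1-\kappa^{-1})I .
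\end{equation}
Put
\[
b:=(I-aT^H)e,\quad \Delta:=\sum_{k\geq0}(T^k)^Hbb^HT^k,\quad T_1:=T,\quad T_2:=\big(I+(I-\Gamma)\Delta\big)^{-1}T,
\]
and assume that $\|T_i^k\|\leq\kappa\tau^k$ for $i=1,2$ and $k\geq0$. Let $0<\delta\leq1/\kappa$, and let $K$ be sufficiently large in terms of $\tau,a,\kappa$ only. Then there are problems $P_i=(A,G,H_i)\in\cP_0$ of order $l+1$ such that $H_1\leq H_2+\delta I$ and
\begin{equation}\label{defect}
\lambda_{\max}\big(X_m(P_1)-X_m(P_2)\big)\geq\frac{\sqrt{2\delta}\,\mathrm{Re}(e^Hw)-w^H\Delta w}{1+(1+\|w\|)^2}
\end{equation}
for every $w\in\mathbb C^l$ for which the numerator is nonnegative.
\end{lemma}
\begin{proof}
In this proof, constants depend only on $\tau,a,\kappa$.

\emph{Step 1: two problems with positive definite weights.} Let
\[
A_0:=\Gamma^{-1}T,\qquad G_0:=\Gamma^{-1}-I\geq\kappa^{-1}I,\qquad Y_1:=I,\qquad Y_2:=I+\Delta,
\]
and $Q_i:=Y_i-A_0^HY_i(I+G_0Y_i)^{-1}A_0$. All these matrices have norm at most $C$, and $A_0e=ae$. By construction $Y_i$ solves the DARE with coefficients $(A_0,G_0,Q_i)$, and its closed-loop matrix is $T_i$.

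We have $Q_1=I-T^H\Gamma^{-1}T$. By \eqref{seed}, $\|\Gamma^{-1/2}T\|^2\leq1-\kappa^{-1}$ and $\Gamma^{-1}Te=ae$. Together with Lemma~\ref{ident}(iii), this gives
\begin{equation}\label{Q}
\kappa^{-1}I\leq Q_1\leq I,\qquad Q_1e=b,\qquad Q_2\geq Q_1+\Delta-T^H\Delta T=Q_1+bb^H .
\end{equation}
By Lemma~\ref{rate}, the $N$th fixed-point iterate for $(A_0,G_0,Q_i)$ is within $C\tau^{2N}$ of $Y_i$.

\emph{Step 2: adding an unobserved mode.} Let $\theta:=\sqrt{\delta/8}$ and
\begin{equation}\label{lift}
\begin{gathered}
J_1:=\begin{bmatrix}I&\theta e\end{bmatrix},\qquad J_2:=\begin{bmatrix}I&-\theta e\end{bmatrix},\\
A:=A_0\oplus a,\qquad G:=(G_0-\theta^2ee^H)\oplus1,\qquad H_i:=J_i^HQ_iJ_i .
\end{gathered}
\end{equation}
Then $G\geq I/(2\kappa)$, so both problems are stabilizable. Also $J_iA=A_0J_i$ and $J_iGJ_i^H=G_0$. Hence, for $Y\geq0$,
\begin{equation}\label{intertwine}
J_i(I+GJ_i^HYJ_i)^{-1}A=(I+G_0Y)^{-1}A_0J_i .
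\end{equation}
It follows that $Y\mapsto J_i^HYJ_i$ maps the fixed-point iterates for $(A_0,G_0,Q_i)$ to those for $P_i$. Therefore $X_m(P_i)=J_i^HY_iJ_i$, and (C1) and the first half of (C2) hold for large $K$.

\emph{Step 3: the remaining conditions of $\cP_0$.} Fix $i$, and write $\eta$ for the last coordinate of $z\in\mathbb C^{l+1}$. The change of variables $z\mapsto(J_iz,\eta)$ and its inverse have norm at most $2$. On $\Ker J_i$ we have $T_m=A=aI$. By \eqref{intertwine}, in the new variables $T_m$ is block lower triangular, with diagonal blocks $T_i$ and $a$ and with an off-diagonal block of norm at most $C$. Thus $\|T_m^N\|\leq Ca^N$.

Next, $X_M\leq H_i+A^HG^{-1}A$ gives $\|X_M\|\leq C$. Let $\|z\|=1$ and $z_k=T_M^kz$. By Lemma~\ref{ident}(iv) and \eqref{Q}, $\sum_k(\|J_iz_k\|^2+\|u_k\|^2)\leq C$. The last coordinates satisfy $\eta_{k+1}=a\eta_k+\omega_k$ with $|\omega_k|\leq\|u_k\|$. Since $\rho(T_M)\leq1$, we have $a^{-k}\eta_k\to0$, and so
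\[
\eta_k=-\sum_{j\geq0}a^{-j-1}\omega_{k+j},\qquad\sum_k|\eta_k|^2\leq(a-1)^{-2}\sum_k\|u_k\|^2 .
\]
Hence $\sum_k\|z_k\|^2\leq C$, which proves (C3).

\emph{Step 4: comparison.} For $z\in\mathbb C^{l+1}$ put $w=J_2z$ and $s=2\theta\eta$, so that $J_1z=w+se$. By \eqref{Q},
\begin{align*}
z^HH_1z&=w^HQ_1w+2\,\mathrm{Re}(\bar s\,b^Hw)+|s|^2e^HQ_1e\\
&\leq w^H(Q_1+bb^H)w+2|s|^2\leq z^HH_2z+\delta|\eta|^2 .
\end{align*}
Thus $H_1\leq H_2+\delta I$. Given $w$, choose $z=(w+\theta e,1)$. Then $J_2z=w$, $\|z\|^2\leq1+(1+\|w\|)^2$, and
\[
z^H\big(X_m(P_1)-X_m(P_2)\big)z=\|w+2\theta e\|^2-\|w\|^2-w^H\Delta w\geq4\theta\,\mathrm{Re}(e^Hw)-w^H\Delta w .
\]
Since $4\theta=\sqrt{2\delta}$, this is \eqref{defect}.
\end{proof}

With $\phi_k:=e^HT^kw$, the two terms in the numerator of \eqref{defect} are determined by
\begin{equation}\label{phi}
e^Hw=\phi_0,\qquad w^H\Delta w=\sum_{k\geq0}|\phi_k-a\phi_{k+1}|^2 .
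\end{equation}
We therefore want $\phi_k$ to decay like $a^{-k}$, whereas $T^k$ has to decay like $\tau^k$. This is possible for all $k$ if $a\tau\geq1$, and only for a limited time otherwise.

\begin{theorem}\label{barrier}
Let $\alpha_*:=\max\{1/2,\alpha_1\}$, let $K$ be sufficiently large in terms of $\tau$ and $a$, and let $\delta$ be small.
\begin{enumerate}
\item[(i)] There are real problems $P_i=(A,G,H_i)\in\cP_0$ with
\[
H_1\leq H_2+\delta I\qquad\text{and}\qquad\lambda_{\max}\big(X_m(P_1)-X_m(P_2)\big)\geq c\,\delta^{\alpha_*}.
\]
Their order is $3$ if $a\tau\geq1$, and $O(\log(1/\delta))$ if $a\tau<1$.
\item[(ii)] Every order-preserving method satisfies $E(\Phi,\cP_0,\delta)\geq c\,\delta^{\alpha_*}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) First let $a\tau\geq1$, so that $\alpha_*=1/2$. Take $l=2$, $e=(1,1)^T/\sqrt2$, $f=(1,-1)^T/\sqrt2$ and
\[
T=\diag\Big(\frac1a,\frac1{2a}\Big),\qquad\Gamma=\frac1aT+\frac{1-a^{-2}}3ff^H .
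\]
Then $Te=a\Gamma e$, $\Gamma<I$, and
\[
\Gamma-TT^H=\diag\Big(0,\frac1{4a^2}\Big)+\frac{1-a^{-2}}3ff^H>0 .
\]
The first entry of $b$ vanishes, so $\Delta=\diag(0,\Delta_{22})$ with $\Delta_{22}>0$. Both $T_1$ and $T_2$ are therefore upper triangular, with one eigenvalue equal to $1/a\leq\tau$ and the other in $(0,1/(2a)]$. Lemma~\ref{gadget} applies with some $\kappa$ depending only on $a$. For $w=(1,0)^T$ the numerator of \eqref{defect} equals $\sqrt\delta$.

Now let $a\tau<1$, so that $\alpha_*=\alpha_1$. Fix $\gamma$ with $\tau^2<\gamma<\tau/a$, and put $\lambda:=a\gamma<\tau$ and $\sigma:=\sqrt{\tau^2-\lambda^2}$. Let $N\geq1$ be the least integer with $(\tau/a)^N\leq\sqrt{\delta/2}$. On $\mathbb C^{N+1}$, with coordinates numbered $0,\dots,N$, let $e=e_0$, $\Gamma=\gamma I$ and
\[
(Tw)_0=\lambda w_0+\sigma w_1,\qquad (Tw)_j=\tau w_{j+1}\quad(1\leq j<N),\qquad (Tw)_N=0 .
\]
The nonzero rows of $T$ are orthogonal and have norm $\tau$, so $\|T\|=\tau$. Also $Te=\lambda e=a\Gamma e$. Since $T_2=(I+(1-\gamma)\Delta)^{-1}T$ and $\Delta\geq0$, we have $\|T_2\|\leq\tau$. Thus Lemma~\ref{gadget} applies with $\kappa$ independent of $N$.

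Choose
\[
w_0=(a\tau)^N,\qquad w_j=\frac{a^{-1}-\lambda}{\sigma}\,(a\tau)^{N+1-j}\quad(1\leq j\leq N).
\]
Then $\|w\|\leq C$, because $a\tau<1$. The numbers in \eqref{phi} satisfy $\phi_{k+1}=\lambda\phi_k+\sigma\tau^kw_{k+1}$, where $w_j:=0$ for $j>N$. By induction,
\[
\phi_k=(a\tau)^Na^{-k}\quad(0\leq k\leq N),\qquad\phi_k=\tau^N\lambda^{k-N}\quad(k\geq N).
\]
Since $0<1-a\lambda<1-\lambda$, we obtain
\[
w^H\Delta w=\frac{(1-a\lambda)^2}{1-\lambda^2}\,\tau^{2N}\leq\tau^{2N},\qquad
\sqrt{2\delta}\,e^Hw\geq2(\tau/a)^N(a\tau)^N=2\tau^{2N}.
\]
The numerator of \eqref{defect} is therefore at least $\tau^{2N}=\big((\tau/a)^{2N}\big)^{\alpha_1}$. By the minimality of $N$, this is at least $c\,\delta^{\alpha_1}$.

(ii) Let $E=E(\Phi,\cP_0,\delta)$. The problem $(A,G,H_2+\delta I)$ is a $\delta$-perturbation of $P_2$, so
\[
X_m(P_1)-EI\leq\Phi(A,G,H_1)\leq\Phi(A,G,H_2+\delta I)\leq X_m(P_2)+EI .
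\]
Now apply (i).
\end{proof}

\subsection{Recovering the minimal solution from the maximal one}
For $a\tau\leq1$, Corollary~\ref{afpi}(i) shows that Theorem~\ref{barrier} is sharp. We next construct an order-preserving method with exponent $1/2$, and a variant with exponent $1$.

Let $\cV$ be the largest $A$-invariant subspace of $\Ker H$ on which all eigenvalues of $A$ have modulus greater than $1$. Let $d(x)$ be the distance from $x$ to $\cV$. To locate $\cV$ we use the cost of reaching a state from the remote past. For any problem, put $\ell(x,x'):=x^HHx+\|x'-Ax\|^2$ and define a Hermitian matrix $Z$ by
\begin{equation}\label{Z}
v^HZv:=\inf\cJ(\mathbf x),\qquad\cJ(\mathbf x):=\sum_{k<0}\ell(x_k,x_{k+1}),
\end{equation}
where $\mathbf x=(x_k)_{k\leq0}$ ranges over the square-summable sequences with $x_0=v$. A partial infimum of a nonnegative quadratic form is a quadratic form, so $Z$ is well defined. It is nondecreasing in $H$, and the choice $x_k=0$ for $k<0$ shows that $0\leq Z\leq I$.

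Part (ii) of the next lemma is a form of the classical description of solutions by invariant subspaces \cite{Willems,Wimmer}. Part (iii) turns the rate in (C2) into a spectral gap for $Z$.

\begin{lemma}\label{structure}
Let $P\in\cP_0$.
\begin{enumerate}
\item[(i)] Every square-summable sequence $(x_k)_{k\in\mathbb Z}$ satisfies $\sum_k\ell(x_k,x_{k+1})\geq c\sum_k\|x_k\|^2$. Moreover, $X_M+Z\geq cI$.
\item[(ii)] The matrices $Z$, $X_N$ and $X_m$ vanish on $\cV$, and
\[
x^HX_mx=\min_{v\in\cV}\,(x+v)^HX_M(x+v).
\]
\item[(iii)] $x^HZx\geq c\,d(x)^2$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\|x\|=1$ and $|z|=1$. Put $y=T_Mx$ and $u=-G^{1/2}X_My$, so that $Ax=y-G^{1/2}u$. Then
\[
x^HX_Mx=x^HHx+\|u\|^2+y^HX_My,\qquad(Ax)^HX_M(Ax)\geq y^HX_My+2\|u\|^2 .
\]
Subtracting, and comparing $Ax$ with $zx$, we get $\|u\|^2\leq x^HHx+C\|Ax-zx\|$. The matrix $S=\sum_k(T_M^k)^HT_M^k$ satisfies $S-T_M^HST_M=I$, so
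\[
1=x^HSx-y^HSy\leq C\|y-zx\|\leq C\big(\|Ax-zx\|+\|u\|\big).
\]
Together these inequalities give
\begin{equation}\label{hautus}
x^HHx+\|Ax-zx\|^2\geq c\qquad(\|x\|=1,\ |z|=1).
\end{equation}
The first claim follows from Parseval's identity. For the second, continue a sequence in \eqref{Z} by $x_k=T_M^kv$ for $k>0$. By Lemma~\ref{ident}(iv) and $\|G\|\leq K$, the terms with $k\geq0$ contribute at most $Kv^HX_Mv$. Hence $Z+KX_M\geq cI$.

(ii) For $v\in\cV$, the sequence $x_k=(A|_{\cV})^kv$, $k\leq0$, is square summable and has zero cost, so $Zv=0$. The zero control in \eqref{cost} gives $X_Nv=X_mv=0$. As $X_m\leq X_M$, it remains to find $v\in\cV$ with $(x+v)^HX_M(x+v)\leq x^HX_mx$.

Write $\mathbb C^n=\mathcal W\oplus\mathcal U$, where $\mathcal W$ and $\mathcal U$ are the spectral subspaces of $T_m$ for $|\lambda|<1$ and $|\lambda|\geq1$. Along each closed-loop trajectory of $X_m$, the sequences $H^{1/2}x_k$ and $u_k$ tend to zero by Lemma~\ref{ident}(iv). If $x_0\in\mathcal U$, their entries are linear combinations of terms $k^j\lambda^k$ with $|\lambda|\geq1$, so they vanish identically. Thus $\mathcal U\subseteq\Ker H$ and $A=T_m$ on $\mathcal U$. By \eqref{hautus}, no eigenvalue on $\mathcal U$ is unimodular, and so $\mathcal U\subseteq\cV$.

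Choose $v\in\mathcal U$ with $x+v\in\mathcal W$. The closed-loop trajectory of $X_m$ from $x+v$ tends to zero. Inserting it into \eqref{cost} for $X_M=\Ric^N(X_M)$ and letting $N\to\infty$ gives
\[
(x+v)^HX_M(x+v)\leq(x+v)^HX_m(x+v)=x^HX_mx .
\]

(iii) Applying $X_M+Z\geq cI$ to the minimizer in (ii) gives $d(y)^2\leq C_2(y^HX_my+y^HZy)$ for all $y$, with a fixed constant $C_2$. Since $X_m-X_p$ vanishes on $\cV$, condition (C2) gives $y^HX_my\leq y^HX_py+K\tau^{2p}d(y)^2$. Fix the least $p\geq1$ with $C_2K\tau^{2p}\leq1/2$. Then
\begin{equation}\label{finite}
d(y)^2\leq2C_2\,(y^HX_py+y^HZy).
\end{equation}
Consider a sequence in \eqref{Z} with $x_0=x$ and cost $\zeta$, and put $y=x_{-p}$. Then $y^HZy\leq\zeta$, and $\|A^jy-x_{j-p}\|\leq C\sqrt\zeta$ for $0\leq j\leq p$. The zero control in \eqref{cost} yields
\[
y^HX_py\leq\sum_{j=0}^{p-1}\|H^{1/2}A^jy\|^2\leq C\zeta .
\]
So $d(y)\leq C\sqrt\zeta$ by \eqref{finite}. Since $\cV$ is $A$-invariant, $d(x)\leq K^pd(y)+\|x-A^py\|\leq C\sqrt\zeta$. Taking the infimum over the sequences completes the proof.
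\end{proof}

Unlike $X_m$, the matrices $X_M$ and $Z$ are stable under perturbations that leave the class. For $X_M$ this is well known \cite{Sun}. We include the argument to show that the constants do not depend on $n$.

\begin{lemma}\label{lipschitz}
Let $P\in\cP_0$, and let $\wt P$ be a $\delta$-perturbation with $\delta$ small. Then $\wt P$ is stabilizable, $\|\wt X_M-X_M\|\leq C\delta$, and $\|\wt Z-Z\|\leq C\delta$.
\end{lemma}
\begin{proof}
For small Hermitian $E$, let
\[
\mathcal F(E):=\mathcal S^{-1}\big(\wt\Ric(X_M+E)-X_M-T_M^HET_M\big).
\]
By (C3) and Lemma~\ref{ident}(i), $\|\mathcal F(0)\|\leq C\delta$ and
\[
\|\mathcal F(E)-\mathcal F(E')\|\leq C(\delta+\|E\|+\|E'\|)\,\|E-E'\| .
\]
The contraction principle gives a fixed point with $\|E\|\leq C\delta$. Then $X_M+E$ solves the perturbed DARE, and its closed-loop matrix $\wt T$ is within $C\delta$ of $T_M$. With $S$ as in the previous proof, $S-\wt T^HS\wt T\geq I/2$, so $\rho(\wt T)<1$. Hence $\wt P$ is stabilizable, and $\wt X_M=X_M+E$ by Theorem~\ref{known}(ii).

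Continuing a sequence in \eqref{Z} by zeros and using Lemma~\ref{structure}(i), we find $\sum_{k\leq0}\|x_k\|^2\leq C(\cJ(\mathbf x)+\|v\|^2)$. Therefore
\[
|\wt\cJ(\mathbf x)-\cJ(\mathbf x)|\leq C\delta\big(\cJ(\mathbf x)+\|v\|^2\big).
\]
Taking infima and using $Z\leq I$ gives the last claim.
\end{proof}

The parallel sum of $U,V\geq0$ is $U:V=U(U+V)^\dagger V$, where $\dagger$ denotes the Moore--Penrose inverse. It satisfies \cite{AndersonDuffin,AndersonTrapp}
\begin{equation}\label{parallel}
x^H(U:V)x=\inf_y\big\{(x+y)^HU(x+y)+y^HVy\big\},
\end{equation}
and is therefore nondecreasing in both arguments. For $q=1,2$, define
\begin{equation}\label{method}
\Phi_q(\wt P):=\wt X_M:\big(\delta^{-q/2}\wt Z^{\,q}\big)
\end{equation}
if $\wt P$ is stabilizable, and $\Phi_q(\wt P):=0$ otherwise. These methods use $\delta$, but not $\tau$, $a$ or $K$.

\begin{theorem}\label{upper}
The method $\Phi_1$ is order preserving. For small $\delta$,
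\[
E(\Phi_1,\cP_0,\delta)\leq C\sqrt\delta\qquad\text{and}\qquad E(\Phi_2,\cP_0,\delta)\leq C\delta .
\]
\end{theorem}
\begin{proof}
Stabilizability does not depend on $H$, and both $X_M$ and $Z$ are nondecreasing in $H$. This proves the first claim.

Let $\wt P$ be a $\delta$-perturbation of $P\in\cP_0$, and put $\varepsilon:=\delta^{q/2}\geq\delta$. Lemmas~\ref{structure} and~\ref{lipschitz} give
\begin{equation}\label{penalty}
\begin{aligned}
y^H\wt Z^qy&\leq C\varepsilon^2\|y\|^2&&\text{for }y\in\cV,\\
y^H\wt Z^qy&\geq c\,d(y)^2-C\varepsilon^2\|y\|^2&&\text{for all }y .
\end{aligned}
\end{equation}
For $q=1$ this is immediate. For $q=2$ it follows from $\|\wt Zy-Zy\|\leq C\delta\|y\|$ and $\|Zy\|\geq c\,d(y)$.

Fix a unit vector $x$, and let $\Psi(y):=(x+y)^H\wt X_M(x+y)+\varepsilon^{-1}y^H\wt Z^qy$. By \eqref{parallel}, $x^H\Phi_q(\wt P)x=\inf_y\Psi(y)$. From $X_M+Z\geq cI$ and $w^HZw\leq d(w)^2$ we obtain
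\begin{equation}\label{ybound}
\|y\|^2\leq C\big(1+(x+y)^HX_M(x+y)+d(y)^2\big)\qquad\text{for all }y .
\end{equation}
In particular, the minimizer $v\in\cV$ of Lemma~\ref{structure}(ii) has norm at most $C$. By \eqref{penalty} and Lemma~\ref{lipschitz}, $\Psi(v)\leq x^HX_mx+C\varepsilon$.

For the opposite bound, \eqref{penalty} and \eqref{ybound} give, for every $y$ and small $\delta$,
\begin{align*}
\Psi(y)&\geq(x+y)^HX_M(x+y)+c\,\varepsilon^{-1}d(y)^2-C\varepsilon(1+\|y\|^2)\\
&\geq(1-C\varepsilon)(x+y)^HX_M(x+y)+c\,\varepsilon^{-1}d(y)^2-C\varepsilon .
\end{align*}
Since $X_M\geq X_m\geq0$ and $X_m$ vanishes on $\cV$, we have $(x+y)^HX_M(x+y)\geq x^HX_mx-2Kd(y)$. Thus
\[
\Psi(y)\geq x^HX_mx-2Kd(y)+c\,\varepsilon^{-1}d(y)^2-C\varepsilon\geq x^HX_mx-C\varepsilon .
\]
Hence $\|\Phi_q(\wt P)-X_m\|\leq C\varepsilon$.
\end{proof}

\begin{remark}
The method $\Phi_2$ escapes Theorem~\ref{barrier} because squaring does not preserve the semidefinite order. If $A$ is nonsingular, reversing time in \eqref{Z} gives the classical interpretation of $-Z$ as the minimal negative semidefinite solution of the DARE with coefficients $(A,I,H)$. Both ingredients of \eqref{method} are then extremal solutions of the kinds computed in \cite{ChiangFan}. Our proofs do not use this interpretation.
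\end{remark}

\subsection{The optimal exponents}
The upper and lower bounds match up to constant factors.

\begin{theorem}\label{main}
Let $0<\tau<1<a$, and let $K$ be sufficiently large in terms of $\tau$ and $a$. For small $\delta$, and up to factors depending only on $\tau,a,K$, the least possible error is
\begin{enumerate}
\item[(i)] $\delta^{\alpha_1}$ on $\cP$, both for arbitrary and for order-preserving methods;
\item[(ii)] $\delta^{\max\{1/2,\alpha_1\}}$ on $\cP_0$ for order-preserving methods;
\item[(iii)] $\delta$ on $\cP_0$ for arbitrary methods.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) combines Corollary~\ref{afpi}(i) with Theorem~\ref{all}. In (ii), the lower bound is Theorem~\ref{barrier}. It is attained by the FPI if $a\tau\leq1$ and by $\Phi_1$ if $a\tau\geq1$. In (iii), the upper bound is attained by $\Phi_2$. For the lower bound, the scalar problems $(0,1,0)$ and $(0,1,\delta)$ belong to $\cP_0$, are $\delta$-perturbations of each other, and have minimal solutions $0$ and $\delta$.
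\end{proof}

\section{Illustrative examples}\label{sec5}
The numbers in this section come from explicit formulas and describe exact arithmetic.

\begin{example}
Example 5.1 of \cite{ChiangFan} is the problem \eqref{diagonal} with $a=3$ and $\tau=1/2$. Here $X_m=\diag(0,4/3)$, $X_M=\diag(8,4/3)$, $\alpha_1\approx0.39$ and $\alpha_2\approx0.24$. If $H$ is replaced by $H+\delta I$, then
\[
\wt X_N=\diag\big(\xi_N,\ \tfrac43(1+\delta)(1-4^{-N})\big),\qquad\xi_0=0,\quad\xi_{N+1}=\delta+\frac{9\xi_N}{1+\xi_N}.
\]
For $\delta=10^{-16}$ the errors are as follows.
\begin{center}
\begin{tabular}{cc|cc}
\hline
$N$ & step of AFPI(2) & $\|X_N-X_m\|$ & $\|\wt X_N-X_m\|$\\
\hline\hline
$4$ & $2$ & $5.2\times10^{-3}$ & $5.2\times10^{-3}$\\
$8$ & $3$ & $2.0\times10^{-5}$ & $2.0\times10^{-5}$\\
$11$ & skipped & $3.2\times10^{-7}$ & $3.9\times10^{-7}$\\
$16$ & $4$ & $3.1\times10^{-10}$ & $2.3\times10^{-2}$\\
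$32$ & $5$ & $7.2\times10^{-20}$ & $8.0$\\
\hline
\end{tabular}
\end{center}
The best iterate is $\wt X_{11}$, which AFPI(2) skips. Its fifth step, which is accurate for exact data, now returns essentially the maximal solution. Since $\wt Z\approx\diag(\delta/8,(\sqrt{65}-1)/8)$, the errors of $\Phi_1$ and $\Phi_2$ are about $2.0\times10^{-8}$ and $9.5\times10^{-17}$.

If $\tau=1/2$ is changed to $\tau=0.99$, then $\alpha_1<0.01$. With the same $\delta$, no iterate comes within distance $7$ of $X_m$, whose norm is about $50$.
\end{example}

\begin{example}
For $a=2$ and $\tau\geq1/2$, the construction of Theorem~\ref{barrier} has $e=(1,1)^T/\sqrt2$ and
\[
A_0=\frac15\begin{bmatrix}8&2\\4&6\end{bmatrix},\qquad
G_0=\frac15\begin{bmatrix}11&8\\8&19\end{bmatrix},\qquad
Q_1=\frac1{10}\begin{bmatrix}2&-2\\-2&7\end{bmatrix},
\]
with $Q_2=Q_1+\diag(0,83/660)$, $Y_1=I$ and $Y_2=\diag(1,17/15)$. Form the $3\times3$ problems \eqref{lift}. The first row and column of $H_1-H_2$ vanish, and $H_1\leq H_2+\delta I$. In contrast, rows and columns $1$ and $3$ of $X_m(P_1)-X_m(P_2)$ form the matrix
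\[
\begin{bmatrix}0&\sqrt\delta/2\\ \sqrt\delta/2&-\delta/120\end{bmatrix}.
\]
For $\delta=10^{-16}$, every order-preserving method therefore has an error above $2\times10^{-9}$, either on the exact data of $P_1$ or on the perturbed data $(A,G,H_2+\delta I)$ of $P_2$.
\end{example}

\section{Concluding remarks}\label{sec6}
Under a uniform version of the hypotheses of \cite{ChiangFan}, the accuracy exponent of AFPI($r$) for the minimal solution can be improved from $\alpha_r$ to $\alpha_1$ and no further. If the maximal solution is well conditioned, order-preserving methods reach $\max\{1/2,\alpha_1\}$, and full accuracy requires giving up order preservation.

These results concern normwise errors in $A,G,H$, which are the inputs of the AFPI, followed by exact arithmetic. They are not a rounding error analysis, and they do not give the optimal exponents when errors are measured in a factor of $H$. The lower bounds in Theorem~\ref{all}, and in Theorem~\ref{barrier} for $a\tau<1$, use problems of order proportional to $\log(1/\delta)$. We have not determined the optimal exponents at a fixed order in these two cases.

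\end{document}
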